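\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{{\bf R}}
\newcommand{\Rn}{{\bf R}^n}
\newcommand{\e}{\epsilon}

\begin{document}
\title{The critical smoothness for BFGS convergence\\ on convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Powell showed in 1976 that the BFGS method, with an Armijo--Wolfe line search, minimizes convex functions with compact level sets and Lipschitz gradients. Guo and Lewis asked whether less smoothness suffices. We prove that Powell's theorem holds in all dimensions for $\alpha$-H\"older gradients if and only if $\alpha\ge 1/\sqrt2$. For any smaller exponent, a standard implementation can converge to a point that is not a minimizer. In each fixed dimension the critical exponent is strictly less than $1/\sqrt2$, and it tends to this value as the dimension grows.
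\end{abstract}

\section{Introduction}
The global convergence theory of the BFGS method rests on a theorem of Powell \cite{powell76} about smooth convex functions. His proof, and its later refinements \cite{byrd-nocedal,ding}, use smoothness to bound the curvature that each update adds to the Hessian approximation. That bound comes from a Lipschitz gradient. In practice the method tolerates much rougher functions \cite{lewis-overton}. Guo and Lewis \cite{guo-lewis} extended Powell's theorem to certain nonsmooth functions by replacing them with smooth convex surrogates, and they left open whether its smoothness assumption can be weakened for general convex functions.

To illustrate, consider the regression objective $\|Ax-a\|_p$, where $A$ is injective and $1<p<2$. Near a point where some but not all residuals vanish, the gradient is typically H\"older continuous with exponent $p-1$ and no better. Powell's theorem does not apply, and the results of \cite{guo-lewis} do not exclude the method stalling at such a point.

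Recent work of Xie \cite{xie} shows that some smoothness is needed. He proves convergence for several structured nonsmooth classes, including the example $u^2+|v|$ from \cite{guo-lewis}, but he also constructs a convex polyhedral function on which the method converges to a nonoptimal kink. To our knowledge, the range between such kinks and Lipschitz gradients has remained open for general convex functions.

We locate the boundary on the H\"older scale. Every BFGS sequence succeeds if the gradient is H\"older with exponent $1/\sqrt2$ near its cluster points. For every smaller exponent the method can fail in sufficiently high dimension, whatever the line search parameters. In particular, continuous differentiability is not enough.

Informally, the number $1/\sqrt2$ arises as follows. Throughout the paper we associate with a H\"older exponent $\alpha\in(0,1]$ the numbers
\[
\beta=\frac{\alpha}{1+\alpha},\qquad \gamma=\frac1\alpha-1=\frac1\beta-2 .
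\]
Suppose the method is stalling, and its Hessian approximation has size $b$ along the gradient. The weak Wolfe condition lets steps overshoot the minimizer along the search line. By overshooting repeatedly, the method can reach a step whose gradient difference is about as small as $b^{-1/\beta}$, but no smaller. Such a step can add curvature $b^{\gamma/\beta}$. The stall sustains itself when $\gamma>\beta$, that is, when $2\alpha^2<1$.

\section{BFGS sequences}
We adopt the terminology of \cite{guo-lewis}, and write $|\cdot|$ for the Euclidean norm and the associated operator norm.

\begin{defn}
Let $U\subset\Rn$ be open. A sequence $(x_k)$ in $U$ is a {\em BFGS sequence} for $f\colon U\to\R$ if the gradients $g_k=\nabla f(x_k)$ exist and are nonzero, and the following holds for some positive definite matrix $H_0$ and some constants $0<\mu<\nu<1$. With $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and
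\[
V_k=I-\frac{s_ky_k^T}{s_k^Ty_k},\qquad H_{k+1}=V_kH_kV_k^T+\frac{s_ks_k^T}{s_k^Ty_k},
\]
we have $s_k=-t_kH_kg_k$ for some $t_k>0$, together with the Armijo and weak Wolfe conditions
\[
f(x_{k+1})\le f(x_k)+\mu g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\nu g_k^Ts_k .
\]
\end{defn}

The {\em standard line search} \cite[Algorithm 4.6]{lewis-overton} finds $t_k$ as follows. It first tries $t=1$. A trial violating the Armijo condition becomes an upper bound, and a trial violating only the Wolfe condition becomes a lower bound (the initial lower bound is zero). It doubles $t$ until it has an upper bound, bisects from then on, and stops when both conditions hold.

The matrices $H_k$ are positive definite and satisfy $H_{k+1}y_k=s_k$. We use the notation
\[
d_k=-g_k^Ts_k,\qquad c_k=y_k^Ts_k,\qquad h_k=g_k^TH_kg_k,\qquad z_k=\frac{H_kg_k}{h_k}=-\frac{s_k}{d_k},
\]
so that $t_k=d_k/h_k$ and $c_k\ge(1-\nu)d_k>0$. The matrices
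\[
P_k=H_k-h_kz_kz_k^T,\qquad Q_k=H_k^{-1}-\frac{g_kg_k^T}{h_k}
\]
are positive semidefinite, with kernels spanned by $g_k$ and $z_k$ respectively. When discussing one step, we drop the index $k$ and write $+$ for $k+1$.

\begin{lem}\label{identities}
Every BFGS update satisfies
\begin{align}
Q_++\frac{g_+g_+^T}{h_+}&=Q+\frac{yy^T}{c},\label{Q}\\
P_++h_+(z_+-z)(z_+-z)^T&=P+c\,zz^T,\label{P}\\
y^Tz=-\frac cd,\qquad y^Tz_+&=\frac{c-d}{h_+},\qquad c\le 2d+h_+ .\label{scalar}
\end{align}
\end{lem}

\begin{proof}
Equation \eqref{Q} is the usual formula for $H_+^{-1}$. The left side of \eqref{P} equals $\Pi H_+\Pi^T$, where $\Pi=I-zg_+^T$. Since $\Pi s=-cz$ and $\Pi V=I-zg^T$, it also equals the right side. The equations in \eqref{scalar} follow from $s=-dz$ and $H_+y=s$, and the inequality follows from $0\le y^TP_+y=c-(c-d)^2/h_+$.
\end{proof}

The idea of following both $H_k$ and its inverse goes back to Powell's analysis of exact line searches \cite{powell71}. Identity \eqref{P} requires no assumption on the line search.

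\section{Main result}
We begin with the classical statement.

\begin{thm}[Powell \cite{powell76}]\label{powell}
Let $(x_k)$ be a BFGS sequence for a convex function $f$ on an open convex set $U\subset\Rn$, and suppose that $\{x\in U: f(x)\le f(x_0)\}$ is compact. If $f$ is twice continuously differentiable, then $f(x_k)\to\min f$.
\end{thm}

The next two theorems determine how much of this smoothness is needed.

\begin{thm}\label{success}
In Theorem \ref{powell}, it suffices that $\nabla f$ exist and be locally $\alpha$-H\"older on an open set containing the cluster points of $(x_k)$, where $\alpha\in(0,1]$ satisfies
\begin{equation}\label{threshold}
2\alpha^2+\frac{1-\alpha}{(1+2\alpha)^n}>1 .
\end{equation}
In particular, any exponent $\alpha\ge1/\sqrt2$ suffices in every dimension.
\end{thm}

\begin{thm}\label{failure}
Let $0<\alpha<1/\sqrt2$. For all sufficiently large $n$ and any parameters $0<\mu<\nu<1$, there is a convex function $f\colon\Rn\to\R$, with compact level sets and locally $\alpha$-H\"older gradient, having the following property. From some initial point, the BFGS method with $H_0=I$ and the standard line search converges to a point where $\nabla f$ is nonzero.
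\end{thm}

We prove Theorem \ref{failure} in Section \ref{constructions}. The proof of Theorem \ref{success} uses the elementary symmetric functions $\sigma_j(A)$ of the eigenvalues of a matrix $A$, with $\sigma_0=1$ and $\sigma_{n+1}=0$. Xie \cite[Section 2]{xie} uses a geometrically weighted sum of the numbers $\sigma_j(H_k)$ to show that the averages of $1/h_k$ diverge. We use a different matrix and different weights, in order to count the steps with small gradient differences.

\begin{lem}\label{symmetric}
For a positive semidefinite matrix $A$ and vectors $v,y$, let $\Delta_j=\sigma_j(A+vv^T)-\sigma_j(A)$. Then:
\begin{enumerate}
\item[(i)] $0\le\Delta_j\le|v|^2\sigma_{j-1}(A)$ for $j\ge1$;
\item[(ii)] if $v=\sqrt t\,z$ and $A\succeq zz^T$, then $\Delta_j\le t\,\sigma_j(A)$;
\item[(iii)] $\sigma_j(A)(y^Tv)^2\le2|y|^2\Delta_{j+1}+2(y^TAy)\Delta_j$ for $0\le j\le n$.
\end{enumerate}
\end{lem}

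\begin{proof}
We may suppose $A$ is diagonal, with entries $\lambda_i$. Let $\sigma^i_j$ be the $j$th symmetric function of the entries other than $\lambda_i$, with $\sigma^i_{-1}=0$. Then $\Delta_j=\sum_iv_i^2\sigma^i_{j-1}$ and $\sigma_j(A)=\sigma^i_j+\lambda_i\sigma^i_{j-1}$, which gives (i). The function $t\mapsto\sigma_j(A+tzz^T)$ is affine, and in case (ii) it is nonnegative at $t=-1$, which gives (ii). Finally, by the Cauchy--Schwarz inequality,
\[
\sigma_j(A)|y^Tv|=\Big|\sum_iy_iv_i(\sigma^i_j+\lambda_i\sigma^i_{j-1})\Big|
\le\sqrt{\sigma_j(A)}\Big(|y|\sqrt{\Delta_{j+1}}+\sqrt{(y^TAy)\Delta_j}\Big),
\]
which gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{success}]
Suppose the conclusion fails. The symbols $C$ and $\lesssim$ involve constants independent of $k$ and of the parameters $N$ and $b$ introduced below.

\medskip\noindent{\em Reduction to a counting estimate.}
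The steps $s_k$ are bounded. By convexity the gradients $g_k$ are bounded away from zero, and by the Armijo condition $d_k\to0$. For large $k$, the gradient is H\"older, with a fixed constant, on a ball of fixed radius around $x_{k+1}$. The function $f(x)-f(x_k)-g_k^T(x-x_k)$ is nonnegative. At $x_{k+1}$ it has value at most $d_k$ and gradient $y_k$. Evaluating it at $x_{k+1}-d_k^{1-\beta}y_k/|y_k|$ gives $0\le Cd_k-d_k^{1-\beta}|y_k|$. After discarding finitely many iterates, we therefore have
\begin{equation}\label{basic}
d_k\lesssim c_k\lesssim|y_k|\lesssim d_k^\beta,\qquad|z_k|\lesssim1/d_k .
\end{equation}
In particular $y_k\to0$ and $|y_k|^2/c_k\lesssim|y_k|^{-\gamma}$. Taking traces in \eqref{Q} and summing gives
\begin{equation}\label{budget}
\sum_{k\le N}\frac1{h_k}\ \lesssim\ S_N:=1+\sum_{k<N}|y_k|^{-\gamma}.
\end{equation}
Define decreasing exponents
\[
p_j=1+\frac{1-(1+2\alpha)^{j-1-n}}{\alpha}\qquad(j=1,\dots,n+1).
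\]
Assumption \eqref{threshold} says exactly that $\gamma p_1<1$. We will prove that, for all large $b$ and all $N$,
\begin{equation}\label{count}
\#\{k<N:|y_k|\le b^{-p_1}\}\ \lesssim\ S_N/b .
\end{equation}
This estimate yields a contradiction. It shows that the terms of $S_N$ with $2^{-(l+1)p_1}<|y_k|\le2^{-lp_1}$ contribute at most $C2^{-l(1-\gamma p_1)}S_N$, for large $l$. Summed over all $l$ beyond a suitable fixed integer, these contributions are at most $S_N/2$. Only finitely many indices $k$ remain, so $S_N$ is bounded. But since $y_k\to0$, the left side of \eqref{count} is unbounded in $N$.

\medskip\noindent{\em A potential function.}
Put $K_j=b^{p_j}\ge b$, and for $1\le j\le n$ put $\tau_j=(b/K_j)^{1+\alpha}$. The numbers $\tau_j$ increase with $j$. Since $1+p_{j+1}=(1+2\alpha)(p_j-1)$, they satisfy
\begin{equation}\label{tau}
K_j\tau_j^{1-\beta}=b,\qquad bK_{j+1}\tau_j^{1+\beta}=1,\qquad b\tau_j\le1,\qquad b\tau_j^\beta\to\infty\ \text{ as }b\to\infty .
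\end{equation}
Define
\[
A_k=bP_k+z_kz_k^T,\qquad F_j(A)=\frac{\sigma_j(A)}{(K_1\cdots K_j)^2},\qquad F=\sum_{j=0}^nF_j\ \ge1 .
\]
Consider one step. Let $m=1/(bh_+)$, and let $\chi$ be $1$ if $|y|\le1/K_1$ and $0$ otherwise. We claim that
\begin{equation}\label{onestep}
\log F(A_+)\le\log F(A)+Cm-\chi .
\end{equation}
Since $\operatorname{tr}A_0\lesssim b$, we have $\log F(A_0)\lesssim1/b$. So summing \eqref{onestep} and using \eqref{budget} proves \eqref{count}.

To prove the claim, set
\[
t=bc,\qquad \hat A=bP_++\frac{z_+z_+^T}{1+m},\qquad v=\frac{z_+-z-mz}{\sqrt{m(1+m)}} .
\]
Identity \eqref{P} becomes $\hat A+vv^T=A+tzz^T$. Also $F(A_+)\le(1+m)^nF(\hat A)$, so it is enough to prove \eqref{onestep} with $\hat A$ in place of $A_+$. Define nonnegative numbers $I_j$ and $D_j$ by
\[
F_j(A)+I_j=F_j(A+tzz^T)=F_j(\hat A)+D_j ,
\]
with $I_0=D_0=D_{n+1}=0$. Lemma \ref{symmetric} gives
\begin{equation}\label{increment}
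I_j\le tF_j(A),\qquad I_j\le\frac{t|z|^2}{K_j^2}F_{j-1}(A)\le\frac{t|z|^2}{K_j^2}\big(F_{j-1}(\hat A)+D_{j-1}\big).
\end{equation}
We distinguish three cases, using a constant $m_0\in(0,1]$ that is chosen in the last of them.

\medskip\noindent{\em Case 1: $d\ge(1-\nu)h_+/2$.}
By \eqref{scalar} we have $c\lesssim d$, so $t|z|^2/K_j^2\lesssim1/(bd)\lesssim m$. Hence $F(\hat A)\le(1+Cm)F(A)$. If $\chi=1$, then $h_+\lesssim d\lesssim|y|\le1/b$, so $m\gtrsim1$. Thus \eqref{onestep} holds.

\medskip\noindent{\em Case 2: $d<(1-\nu)h_+/2$ and $m\ge m_0$.}
Now \eqref{scalar} gives $t\lesssim bh_+=1/m\lesssim m$. Again $F(\hat A)\le(1+Cm)F(A)$, and $\chi\lesssim m$.

\medskip\noindent{\em Case 3: $d<(1-\nu)h_+/2$ and $m<m_0$.}
By \eqref{scalar},
\[
y^T(z_+-z-mz)\ge\frac cd-\frac d{h_+}\ge\frac c{2d},
\]
so $(y^Tv)^2\gtrsim c^2/(md^2)$. Moreover $\hat A\preceq bH_+$, so $y^T\hat Ay\le t\lesssim K_{j+1}|y|$. Lemma \ref{symmetric}(iii), applied to $\hat A$, now gives for $0\le j\le n$
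\begin{equation}\label{decrement}
F_j(\hat A)\lesssim mG_j^2(D_j+D_{j+1}),\qquad\text{where}\quad G_j=\frac dc\max\{1,K_{j+1}|y|\}.
\end{equation}
If $\chi=1$, then $G_j\lesssim1$ and $t\lesssim1$. Hence $F(\hat A)\le CmF(A)$, and \eqref{onestep} follows from $\log(Cm)\le Cm-1$.

It remains to show $F(\hat A)\le(1+Cm)F(A)$. We may assume $F(\hat A)>F(A)$, and hence $\sum D_j\le\sum I_j\le tF(A)$. We treat the degrees $j=1,\dots,n$ in two groups.

If $d<\tau_j$, then \eqref{basic} and \eqref{tau} give $tG_j\lesssim\max\{bd,\,bK_{j+1}d^{1+\beta}\}\le1$. Since $F_j(\hat A)\le(1+t)F_j(A)$, we deduce from \eqref{decrement} that
\[
F_j(\hat A)-F_j(A)\le tF_j(\hat A)\lesssim mt^2G_j^2F(A)\lesssim mF(A).
\]

If $d\ge\tau_j$, then $b\le K_jd^{1-\beta}$ and $K_jd^\beta\ge b\tau_j^\beta\ge1$. So the number $\xi=t|z|^2/K_j^2$ satisfies
\[
\xi\lesssim\frac{b\,d^{\beta-2}}{K_j^2}\le\frac1{b\tau_j^\beta},\qquad
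\xi G_{j-1}\lesssim\frac{b}{dK_j^2}\,K_jd^\beta\le1 .
\]
For large $b$ we thus have $\xi\le1/4$. By \eqref{increment} and \eqref{decrement},
\[
I_j\le C\sqrt{mF(\hat A)(D_{j-1}+D_j)}+\tfrac14D_{j-1}\le\tfrac12(D_{j-1}+D_j)+CmF(\hat A).
\]
The degrees with $d\ge\tau_j$ form an initial segment of $\{1,\dots,n\}$, so the sum of $I_j-D_j$ over them is at most $CmF(\hat A)$.

Adding the two groups gives $F(\hat A)\le F(A)+CmF(\hat A)$, with $C$ independent of $m_0$. Choosing $m_0\le1/(2C)$ completes the proof.
\end{proof}

Already for $\alpha=1$, Theorem \ref{success} removes the Hessian assumptions from the main theorem of \cite{guo-lewis}. It also covers the example in the introduction.

\begin{cor}
The conclusion of Theorem \ref{powell} holds if $\nabla f$ is locally $\alpha$-H\"older on $\{x\in U:f(x)>\min f\}$ for some $\alpha\ge1/\sqrt2$. In particular, if $A$ is injective and $1+1/\sqrt2\le p<\infty$, then every BFGS sequence for $\|Ax-a\|_p$ converges to its minimizer.
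\end{cor}

\begin{proof}
If the values did not converge to $\min f$, all cluster points would lie in the given open set, contradicting Theorem \ref{success}. The function $\|Ax-a\|_p$ has compact level sets and a unique minimizer, and its gradient is locally H\"older with exponent $\min\{p-1,1\}$ wherever $Ax\ne a$.
\end{proof}

\begin{cor}\label{critical}
Let $\alpha_n$ be the infimum of the exponents $\alpha$ for which Powell's theorem holds in $\Rn$ for locally $\alpha$-H\"older gradients. Then $\alpha_n<1/\sqrt2$ for every $n$, and $\alpha_n\to1/\sqrt2$.
\end{cor}

\begin{proof}
The strict inequality \eqref{threshold} holds at $\alpha=1/\sqrt2$, and hence slightly below it. Theorem \ref{failure} gives the limit.
\end{proof}

\section{Special constructions}\label{constructions}
We now prove Theorem \ref{failure}. As in the nonconvex counterexamples \cite{dai,mascarenhas}, we prescribe the iterates and gradients first and find the function afterwards. Increasing $\alpha$ if necessary, we assume $2/3<\alpha<1/\sqrt2$. Thus $2/5<\beta<1/2$ and $\gamma>\beta$.

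A {\em run} starts from a vector $g_0\ne0$ and a positive definite matrix $H_0$. At each step we choose $d_k>0$, set $s_k=-d_kz_k$, choose a nonzero vector $g_{k+1}$ with $g_{k+1}^Tz_k\le0$, and apply the BFGS update. The points $x_k$ are the partial sums of the steps. For $i<l$ we write $\Sigma_{il}=\sum_{i\le k<l}d_k$, and we call the pair $(i,l)$ {\em $\kappa$-good} if
\[
-g_i^T(x_l-x_i)\ge(1-\kappa)\Sigma_{il}\qquad\text{and}\qquad-g_l^T(x_l-x_i)\le\kappa\Sigma_{il}.
\]
Goodness of all pairs is what will allow convex interpolation.

\subsubsection*{Orthogonal chains}
Unless we say otherwise, orthogonality refers to the inner product defined by the current matrix $H$. We write $\|v\|^2=v^THv$ and $v^*=Hv/\|v\|^2$. Thus $g^*=z$, and the starred vectors of an orthogonal family form its dual family.

\begin{lem}\label{step}
Let $v\ne0$ be orthogonal to $g$, and let $g_+=g+T(v-g)$ with $T\ge1$. Put $\tau=1-1/T$. Then $c=Td$ and $h_+=\|v\|^2+\tau^2c$. With $\theta=\|v\|^2/h_+$ and $\lambda=\theta-\tau d/h_+$, we have
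\[
z_+=\lambda z+\theta v^*,\qquad
P_+=P-\|v\|^2v^*v^{*T}+\theta c\,(z+\tau v^*)(z+\tau v^*)^T .
\]
Any vector $u$ orthogonal to $g$ and $v$ satisfies $H_+u=Hu$, and is orthogonal to $g_+$ after the update.
\end{lem}

\begin{proof}
The matrix $P^\circ=P-\|v\|^2v^*v^{*T}$ annihilates $g$ and $v$, and $V=I+z(v-g)^T$. Hence
\[
H_+=P^\circ+\|v\|^2(z+v^*)(z+v^*)^T+(d/T)zz^T .
\]
This gives the formulas for $h_+$ and $z_+$, and the last assertion. The matrix $P_+-P^\circ$ has range in the span of $z$ and $v^*$, and it annihilates $g_+$, so it is a multiple of $(z+\tau v^*)(z+\tau v^*)^T$. The multiple follows from $y^T(z+\tau v^*)=-1$ and $y^TP_+y=c-(c-d)^2/h_+=\theta c$.
\end{proof}

We call the step {\em exact} if $T=1$. In that case $g_+=v$ and $\lambda=\theta=1$.

Given mutually orthogonal nonzero vectors $v_1,v_2,\dots$, all orthogonal to $g_{k_0}$, we can apply the lemma to each in turn. We call the result a {\em chain}, and denote its last index by $k_1$. Each direction $z_k$ annihilates the vectors not yet used, and each gradient is a combination of $g_{k_0}$ and the vectors already used. In our chains, every inexact step will follow an exact one and will have $\lambda,\theta\in(0,1]$. Consequently
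\begin{equation}\label{chain}
g_i^Tz_k=\lambda_i\cdots\lambda_{k-1},\qquad g_l^Tz_k\le0\qquad(k_0\le i\le k<l\le k_1),
\end{equation}
and the first relation also holds for $k=k_1$. After an exact step $k$, the equation $H_{k+1}y_k=s_k$ shows that $y_k$ is orthogonal to $g_{k+1}$ and to the unused vectors. The last assertion of the lemma then gives
\begin{equation}\label{conjugate}
H_{k_1}y_k=s_k,\qquad y_k^Tz_{k_1}=0\qquad\text{for each exact step $k$ of the chain}.
\end{equation}

We obtain orthogonal families by {\em splitting}. Given orthogonal vectors $q$ and $u$, put $\phi=\|q\|^2/\|u\|^2$, $v=q+u$ and $\bar q=q-\phi u$. Then $v$ and $\bar q$ are orthogonal, $\|\bar q\|^2=(1+\phi)\|q\|^2$, and
\begin{equation}\label{split}
\bar q^*=\frac{q^*-u^*}{1+\phi},\qquad v^*+\bar q^*=q^* .
\end{equation}
We can then split the remainder $\bar q$ with a further orthogonal vector, and so on.

\subsubsection*{One cycle}
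Let $e_1,\dots,e_n$ be the standard basis and let $E=\{v:e_n^Tv=0\}$. We call $(g,H)$ a {\em standard state with parameter $\e$} if $g=e_n-e_1$, the vectors $g,e_2,\dots,e_n$ are mutually orthogonal, $\|e_n\|^2=\e$, and $\|e_i\|^2\ge\e$ for $1<i<n$. The next result leads from a standard state to a rescaled standard state with a much smaller parameter.

\begin{prop}\label{cycle}
There are a number $\delta>0$ and integers $0<N_1<N$ such that the following holds for all large $n$. For each $\kappa>0$ there is a constant $K\ge1$ such that, for each $r\in(0,1)$ and all sufficiently small $\e$, every standard state with parameter $\e$ starts a run of $N$ steps with these properties.
\begin{enumerate}
\item[(a)] Every pair $0\le i<l\le N$ is $\kappa$-good, and each $d_k/h_k$ is an integer power of $2$.
\item[(b)] We have $|g_k|,|s_k|\le K$ and $d_k\le2$. If $k\le N_1$, then $d_k\ge1$ and $y_k\in E$. If $N_1<k<N$, then $|y_k|\le\e^{\delta/4}d_k^\beta$ and $|s_k|\le K/\log(1/\e)$.
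\item[(c)] There is a matrix $L$ such that $(L^{-1}g_N,\ r^{-2}L^TH_NL)$ is a standard state with parameter at most $\e^{1+\delta}$. It satisfies $LE=E$ and $e_n^TLe_n\ge1$, along with $|L|\le K$, $|L^{-1}|\le K/r$, and $|Lv|\le Kr|v|$ for $v\in E$.
\end{enumerate}
\end{prop}

\begin{proof}
{\em Parameters.}
Fix a large integer $J_0$ and put $\delta=2^{-J_0}/10$. Let $J$ be the largest integer for which $R=1-5\delta+3\delta(J-J_0-1)$ satisfies $\beta R\le1-10\delta$. Then $R$ is close to $1/\beta$. Since $\gamma>\beta$, for large $J_0$ we have
\begin{equation}\label{R}
2<R<3-20\delta,\qquad\gamma R>1+3\delta .
\end{equation}
This is the only use of the assumption $\alpha<1/\sqrt2$.

Let $\zeta\in(0,1)$ be a constant, to be chosen at the end in terms of $\kappa$. Constants in $O(\cdot)$ depend only on $\alpha$ and $n$. Constants in $\lesssim$ may also depend on $\zeta$. The notation $o(1)$ refers to $\e\to0$ with $\zeta$ and $r$ fixed, uniformly in the initial state. Put $\eta=1/\log(1/\e)$, $\bar c=\e^{1-6\delta}$ and $\rho_0=\bar d_0=1$, and define
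\[
\bar d_j=\eta\zeta^j\rho_j\quad(j\ge1),\qquad
\rho_{j+1}=\begin{cases}\rho_j\sqrt{\e/\bar d_j}&(0\le j\le J_0)\\[2pt] \rho_j\sqrt{\e/\bar c}&(J_0<j<J).\end{cases}
\]
Then $\rho_j=\e^{1-2^{-j}+o(1)}$ for $j\le J_0+1$, and $\rho_J=\e^{R+o(1)}$.

The run consists of chains starting at indices $0=N_0<N_1<\dots<N_J=N-2$. For $j<J$, {\em stage $j$} consists of the indices $N_j<k\le N_{j+1}$, and stage $0$ also includes $k=0$. Stage $J$ is the single index $N-1$. Each $d_k$ has a nominal value, which in stage $j$ is $\bar d_j$ unless we say otherwise. We choose $d_k$ between this value and twice this value, so that $d_k/h_k$ is a power of $2$.

\medskip\noindent{\em Frames.}
At each index $N_j$ we will have a {\em frame} $q,u_1,u_2,\dots$. Its {\em dual frame} is $z_{N_j},q^*,u_1^*,u_2^*,\dots$. The following properties will hold.
\begin{enumerate}
\item[(F1)] The vectors $g_{N_j},q,u_1,u_2,\dots$ are mutually orthogonal, with $g_{N_j},q\in e_n+E$ and $u_i\in E$. Moreover $|u_i|\lesssim\rho_j$.
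\item[(F2)] Both $\|q\|^2/\e$ and its reciprocal are $O(1)$, and $\|u_i\|^2\ge\e$, with equality if $j\ge1$.
\item[(F3)] $z_{N_j}+q^*=e_n+o(1)$.
\item[(F4)] If $j\ge1$, each dual frame vector is a combination of the previous dual frame with coefficients $O(\rho_{j-1}/\rho_j)$. The distance from $q$ to its predecessor is $\lesssim\rho_{j-1}$, and $q^Tz_k=o(1)$ for all $k$ in stage $j-1$.
\item[(F5)] $u_i^T(x_{N_j}-x_l)\gtrsim\eta\rho_j$ whenever $N_{J_0+1}<l<N_j$.
\end{enumerate}
The initial frame is $e_n,e_2,\dots,e_{n-1}$, with dual frame $-e_1,e_n+e_1,e_2,\dots,e_{n-1}$. By (F4), the dual frame at $N_j$ has size $O(1/\rho_j)$. Every direction $z_k$ in stage $j$ will be a combination of this dual frame with coefficients $O(1)$. Hence
\begin{equation}\label{lengths}
|z_k|=O(1/\rho_j),\qquad\text{and}\qquad|s_k|=O(\eta\zeta^j)\ \text{ if }j\ge1 .
\end{equation}
Each stage reduces the number of vectors $u_i$. We take $n$ large enough that one is left at index $N_J$, and we ignore any surplus.

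\medskip\noindent{\em Exact stages $(0\le j\le J_0)$.}
Split $q$ successively with $u_1,\dots,u_p$, obtaining $v_1,\dots,v_p$ and a remainder $\bar q$. Run the chain of exact steps through $v_1,\dots,v_p$. The new frame consists of $\bar q$ and the $p-1$ vectors $\sqrt{\e/d_k}\,y_k$, for $N_j<k<N_{j+1}$.

By \eqref{conjugate} and \eqref{chain}, this frame is orthogonal, and the starred vectors are $\bar q^*$ and $-\sqrt{d_k/\e}\,z_k$. We have $|y_k|\lesssim\rho_j$ and $\bar q^Tz_k=0$. By \eqref{split}, the vector in (F3) is unchanged. So (F1)--(F4) persist, while (F5) is vacuous.

\medskip\noindent{\em Overshooting stages $(J_0<j<J)$.}
Write $\rho=\rho_j$, $\rho'=\rho_{j+1}$, $k_0=N_j$ and $k_1=N_{j+1}$. The numbers
\[
T=\bar c/\bar d_j,\qquad\Lambda=\sqrt{\bar c/(\eta\e)}
\]
both tend to infinity. Take $2p+3$ of the vectors $u_i$. Set one aside and call it $\bar u$. Multiply $p$ of the others by $\Lambda$, and split $q$ successively with all $2p+2$ vectors. This gives orthogonal vectors
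\[
a_1,\dots,a_{p+2},\ w_1,\dots,w_p,\ \bar q\ \in\ e_n+E,
\]
where $\bar q$ is the remainder and $w_i$ comes from an enlarged vector $\Lambda u$. The differences $a_i-q$, $\bar q-q$ and $w_i-q-\Lambda u$ are $O(1)$ combinations of the $u_i$. The starred vectors are $O(1)$ combinations of the dual frame, and their sum is $q^*$. Finally, $\|w_i\|^2$ is comparable to $\bar c/\eta$, and $\|\bar q\|^2$ to $\e$.

Run the chain through $a_1,w_1,\dots,a_p,w_p,a_{p+1},a_{p+2}$, using the factor $T$ for each $w_i$ and exact steps otherwise. We call the gradients $a_i+T(w_i-a_i)$ {\em walls}. At the index of a wall, the nominal value of $d_k$ is $\e^R=o(\bar d_j)$. The inexact steps have $\bar c\le c_k\le2\bar c$, so $\lambda_k,\theta_k=1-o(1)$. Throughout the stage,
\begin{equation}\label{wallsize}
|y_k|\lesssim T\Lambda\rho=\e^{1-9\delta+o(1)} .
\end{equation}
Let $\hat z_i$ be the direction $z_k$ at the gradient $a_i$. The matrix $(\hat z_i^Ta_l)$ is unit lower triangular, with entries in $[0,1]$.

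We now build the new frame. Norms and stars of new vectors refer to $H_{k_1}$. Define
\[
{\cal L}_0=\operatorname{span}\{a_1,\dots,a_{p+2},\bar q\}\cap\{v:z_{k_1}^Tv=0\},\qquad{\cal L}={\cal L}_0+\R\bar u .
\]
All these vectors are annihilated by $z_{k_0}$, $z_{k_1}$ and the $w_i^*$. By Lemma \ref{step}, the matrix $H_{k_1}$ therefore acts on $\cal L$ as $\sum\omega\omega^T$. Here $\omega$ ranges over $\|\bar q\|\bar q^*$, $\|\bar u\|\bar u^*$, and the vectors $\sqrt{\theta c}\,(z+\tau v^*)$ from the steps $k_0<k<k_1$. Thus every $v\in\cal L$ satisfies
\begin{equation}\label{gain}
\|v\|^2\ge\|\bar q\|^2(v^T\bar q^*)^2+\frac{\bar c}2\sum_{i\le p}(\hat z_i^Tv)^2 .
\end{equation}
Moreover $|\omega^Tv|\le\|v\|$, so $v^*$ is a combination of the old dual frame with coefficients $O(\sqrt{\bar c}/\|v\|)$. This proves the first part of (F4) for any new frame in $\cal L$ satisfying (F2).

Let $q'$ minimize $\|\cdot\|$ over ${\cal L}_0\cap(e_n+E)$. Then $\|q'\|\le\|\bar q\|$, and $q'$ is orthogonal to ${\cal L}_0\cap E$ and to $\bar u$. By \eqref{gain}, we have $\hat z_i^Tq'=o(1)$ for $i\le p$. The vector $\hat y=a_{p+2}-a_{p+1}$ lies in ${\cal L}_0\cap E$, so \eqref{conjugate} gives $\hat z_{p+1}^Tq'=0$. Also $\hat z_{p+2}^Tq'=0$ by definition. Hence $q'$ has coefficients $o(1)$ on the $a_i$ and $1-o(1)$ on $\bar q$. Using \eqref{gain} once more, we see that $q'$ satisfies (F2) and (F4).

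To check (F3), consider
\[
\psi=(z_{k_1}+q'^*)-(z_{k_0}+q^*).
\]
This is a combination of $z_{k_0},a_i^*,w_i^*,\bar q^*$, and its coefficients are its inner products with $g_{k_0},a_i,w_i,\bar q$. The vector $z_{k_0}+q^*$ has inner product $1$ with each of these. The vector $z_{k_1}+q'^*$ agrees with $e_n$, as a linear functional, on $a_{p+2}$, on $q'$, and on ${\cal L}_0\cap E$. It therefore agrees with $e_n$ on all the $a_i$ and on $\bar q$, so $\psi^Ta_i=\psi^T\bar q=0$. For an exact step $k$, equation \eqref{conjugate} gives $\psi^Ty_k=s_k^Tq'/\|q'\|^2$. This is zero for $k=k_0$, and is $O(\e^{R-1})$ for the step leaving a wall. We deduce that $\psi^Tg_{k_0}=0$ and $\psi^Tw_i=O(\e^{R-1}/T)$. Since $T\rho\ge\bar c$ and $R>2$, it follows that $|\psi|=O(\e^{R-1}/\bar c)=o(1)$.

Next, the space $\operatorname{span}\{a_1,\dots,a_p\}\cap{\cal L}_0\cap E$ has dimension at least $p-2$. Choose orthogonal vectors $\hat u_1,\dots,\hat u_{p-2}$ in it with $\|\hat u_i\|^2=\e$. By \eqref{gain}, their coefficients on the $a_l$ are $O(\sqrt{\e/\bar c})$. These coefficients sum to zero, so $|\hat u_i|\lesssim\rho'$.

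We tilt these vectors to obtain (F5). Consider indices $N_{J_0+1}<l<k_1$, for which $|x_{k_1}-x_l|\lesssim\eta$. If $l\ge k_0$, then
\[
\hat y^T(x_{k_1}-x_l)=d_{k_1-1}\gtrsim\eta\rho,\qquad\bar u^T(x_{k_1}-x_l)=0 .
\]
If $l<k_0$, then $|\hat y^T(x_{k_1}-x_l)|\lesssim\eta\rho$, whereas $\bar u^T(x_{k_1}-x_l)\gtrsim\eta\rho$ by (F5). So for a large constant $C$, the vector $\xi=\hat y+C\bar u$ satisfies $\xi^T(x_{k_1}-x_l)\gtrsim\eta\rho$ for all these $l$. It lies in ${\cal L}\cap E$ and is orthogonal to $q'$. Moreover
\[
|\xi|\lesssim\rho,\qquad\|\xi\|^2=d_{k_1-1}+C^2\e=o(\bar c).
\]
For a large constant $C'$, the vectors $\hat u_i+C'\sqrt{\e/\bar c}\,\xi$ therefore have size $\lesssim\rho'$ and satisfy the inequality in (F5). Their Gram matrix is $\e(I+o(1))$. Orthogonalizing and normalizing them changes each by an $o(1)$ combination of these same vectors, which preserves both properties. The resulting vectors $u_i'$, together with $q'$, form the new frame.

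We record one more fact. If $g_k$ is a wall in this stage and $v$ is a vector of the new frame, then \eqref{conjugate} gives
\begin{equation}\label{wall}
y_k^Tz_{k_1}=0,\qquad y_k^Tv^*=s_k^Tv/\|v\|^2=O(\e^{R-1})=o(1).
\end{equation}

\medskip\noindent{\em The final stage.}
Split $q$ with $u_1$, obtaining $a$ and $\bar q$, and put $m=\rho_J/r$. Take exact steps to $g_{N-1}=a$ and then to $g_N=(1+m)\bar q$. The nominal value of $d_{N-1}$ is $\e^{R/\beta-\delta}=o(\bar d_J)$. By \eqref{split} and (F3),
\[
z_N=z_{N_J}+q^*-\frac m{1+m}\bar q^*,\qquad\text{so}\quad|z_N|\lesssim1/r .
\]
The vector $\hat q=y_{N-1}/m=\bar q+(\bar q-a)/m$ lies in $e_n+E$, and $|\hat q-\bar q|\lesssim r$. By \eqref{Q},
\[
Q_N=M\hat q\hat q^T+A,\qquad\text{where}\quad M=\frac{m^2}{d_{N-1}}=\e^{\delta-\gamma R+o(1)},\quad A=Q_{N-1}-\frac{g_Ng_N^T}{h_N}.
\]
The matrix $A$ is positive semidefinite, because $g_N$ is orthogonal to $g_{N-1}$ before the last update and $h_N=g_N^TH_{N-1}g_N$. By \eqref{Q}, \eqref{R} and \eqref{wallsize},
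\[
\operatorname{tr}A\le\operatorname{tr}Q_0+\sum_{k<N-1}\frac{|y_k|^2}{c_k}\lesssim\frac1\e,\qquad\text{whereas}\quad M\ge\e^{-1-2\delta}.
\]

Put $M'=e_n^TQ_Ne_n\ge M$ and $q^\circ=Q_Ne_n/M'$. Then $q^\circ\in e_n+E$ and $q^\circ=\hat q+o(1)$. The matrix $A'=Q_N-M'q^\circ q^{\circ T}$ is positive semidefinite, with range $\{v\in E:z_N^Tv=0\}$. With $\Pi=I-\hat qe_n^T$, we have
\[
A'=\Pi A'\Pi^T\preceq\Pi Q_N\Pi^T=\Pi A\Pi^T,
\]
so $|A'|\lesssim1/\e$. Let $\xi_2,\dots,\xi_{n-1}$ be eigenvectors of $A'$ forming a Euclidean orthonormal basis of its range. Since
\[
H_N^{-1}=g_Ng_N^T/h_N+M'q^\circ q^{\circ T}+A',
\]
the vectors $g_N,q^\circ,\xi_i$ are orthogonal for $H_N$, with $\|q^\circ\|^2=1/M'$ and $\|\xi_i\|^2\gtrsim\e$. Define $L$ by
\[
Le_n=(1+m)q^\circ,\qquad Le_1=Le_n-g_N,\qquad Le_i=r\xi_i\quad(1<i<n).
\]
The transformed state is standard, with parameter $(1+m)^2/(r^2M')\le\e^{1+\delta}$. We have $Le_1\in E$ and $|Le_1|\lesssim r$. The bound $|L^{-1}|\lesssim1/r$ follows from $z_N^TLe_1=-1$, $z_N^T\xi_i=0$ and $|z_N|\lesssim1/r$. This proves (c).

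For (b), given \eqref{lengths}, we need only bound $|y_k|/d_k^\beta$ after stage $0$. In exact stages this ratio is at most $\rho_j^{1-\beta}\e^{o(1)}\le\e^{1/4+o(1)}$. In overshooting stages it is at most $\e^{1-9\delta-\beta R+o(1)}\le\e^{\delta+o(1)}$. At the last step it is at most $\e^{\beta\delta+o(1)}$.

\medskip\noindent{\em Good pairs.}
Let $i<l\le N$, with $i$ in stage $j$. Here we count the index $N$ as part of stage $J$. If $l$ is also in stage $j$, the pair is good by \eqref{chain}. Otherwise $\Sigma_{il}$ includes the last step of stage $j$, so $\Sigma_{il}\ge\bar d_j$, while later stages contribute only $o(\bar d_j)$ to it.

For the first inequality, each step $k\ge i$ in stage $j$ has $-g_i^Ts_k=(1-o(1))d_k$. Now let $k$ lie in a later stage $j'$. By (F4), the direction $z_k$ is a combination of the dual frame at $N_j$ with coefficients $O(\rho_j/\rho_{j'})$. If $g_i$ is not a wall, its inner products with that dual frame are $O(1)$, so
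\[
|g_i^Ts_k|=O(\eta\zeta^{j'}\rho_j)=O(\zeta)\,\bar d_j .
\]
If $g_i$ is a wall, the same bound follows from $g_i=g_{i+1}-y_i$, \eqref{wall} and (F4). Fixing $\zeta$ sufficiently small proves the first inequality.

For the second inequality, let $l$ lie in stage $j'>j$. The steps $N_{j'}\le k<l$ satisfy $-g_l^Ts_k\le0$ by \eqref{chain}. It therefore suffices to show
\begin{equation}\label{backward}
-g_l^T(x_{N_{j'}}-x_i)\le o(\bar d_j).
\end{equation}
Suppose $g_l$ is not a wall, and let $k$ lie in a stage $j''$ with $j\le j''<j'$. Then $g_l$ is within $o(\rho_{j''})$ of the frame vector $q$ at index $N_{j''+1}$. By (F4) and \eqref{lengths}, we have $g_l^Tz_k=o(1)$, and \eqref{backward} follows.

If $g_l=a+T(w-a)$ is a wall, the preceding argument applies to $a$, and it remains to consider the term $T(w-a)$. If $j\le J_0$, this term contributes $o(\bar d_j)$ by \eqref{wallsize}, because $\bar d_j\ge\e^{1-10\delta+o(1)}$. If $j>J_0$, we use the fact that $w-a$ differs from $\Lambda u$ by a vector of size $\lesssim\rho_{j'}$, where $u$ is a frame vector. Since $\Lambda\to\infty$, property (F5) gives $(w-a)^T(x_{N_{j'}}-x_i)\ge0$. This proves \eqref{backward}, and hence (a).
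\end{proof}

\subsubsection*{The counterexample}
We need a case of the convex extension theorem of Azagra, Le Gruyer and Mudarra \cite{azagra}. We include a short proof, which also controls the level sets.

\begin{lem}\label{interpolate}
Suppose that bounded sequences $(x_k)$, $(g_k)$, $(f_k)$ and a constant $a>0$ satisfy
\[
f_i-f_l-g_l^T(x_i-x_l)\ge a|g_i-g_l|^{1/\beta}\qquad\text{for all }i,l.
\]
Then there is a convex function $f\colon\Rn\to\R$, with compact level sets and $\alpha$-H\"older gradient, such that $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$.
\end{lem}

\begin{proof}
Put $p=1/\beta\ge2$ and
\[
\varphi(g)=\sup_i\big\{g^Tx_i-f_i+a|g-g_i|^p\big\}.
\]
This function is finite, convex and superlinear. At $g=g_l$ the supremum is attained by $i=l$, so $\varphi(g_l)=g_l^Tx_l-f_l$ and $x_l\in\partial\varphi(g_l)$. Clarkson's inequality gives
\[
\varphi\big(\tfrac12(g+g')\big)\le\tfrac12\big(\varphi(g)+\varphi(g')\big)-a2^{-p}|g-g'|^p .
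\]
Hence $(x-x')^T(g-g')\ge a2^{2-p}|g-g'|^p$ whenever $x\in\partial\varphi(g)$ and $x'\in\partial\varphi(g')$. The Fenchel conjugate $f$ of $\varphi$ is therefore finite and differentiable, and its gradient is H\"older with exponent $1/(p-1)=\alpha$. It interpolates the data, and its level sets are compact because $\varphi$ is finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{failure}]
Fix $\vartheta_-$ with $\mu<\vartheta_-<\min\{2\mu,1\}$, and put $\vartheta_+=(3+\nu)/4$. Choose $\kappa>0$ so that both numbers lie in $[4\kappa,1-4\kappa]$. Take $K$ from Proposition \ref{cycle}. We next choose $r$ small, in particular so that $2Kr^{1-2\beta}\le1$, and finally we choose a standard state with a very small parameter $\e_0$.

The substitution
\[
\tilde g=L^{-1}g,\qquad\tilde s=r^{-2}L^Ts,\qquad\tilde H=r^{-2}L^THL
\]
maps runs to runs. It divides each $d_k$ by $r^2$, and it preserves goodness and the ratios $d_k/h_k$. So we can apply the proposition repeatedly and obtain an infinite run made of cycles, whose parameters satisfy $\e_{t+1}\le\e_t^{1+\delta}$. For small $\e_0$, we have $K^t\e_t^{\delta/4}\le r^t$ for all $t$.

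Work in the coordinates of any one cycle. By (b) and (c), a step occurring $t\ge0$ cycles later satisfies
\begin{equation}\label{decay}
|s_k|\le K(Kr)^t,\qquad d_k\le2r^{2t},\qquad|y_k|\le2K(Kr)^t\Big(\frac{d_k}{r^{2t}}\Big)^\beta\le2K2^{-t}d_k^\beta .
\end{equation}
In the original coordinates, the sequences $(x_k)$ and $(g_k)$ therefore converge, and $|g_l-g_i|\le4KN\,\Sigma_{il}^\beta$. By (c), the gradient at the start of each cycle has last coordinate at least $1$. Hence $\lim g_k\ne0$.

We claim that every pair $(i,l)$ is $3\kappa$-good. Use the coordinates and indexing of the cycle containing $i$, so that $0\le i<N$. By (a), we may assume $l>N$. By \eqref{decay}, the quantities $|x_l-x_N|$, $|g_l-g_N|$ and $\Sigma_{Nl}$ are all at most $Cr$, where $C$ depends only on $K$ and $N$.

If $i\le N_1$, then $\Sigma_{iN}\ge1$. For small $r$, the $\kappa$-goodness of $(i,N)$ thus makes $(i,l)$ a $2\kappa$-good pair. In particular, applying this in the next cycle shows that $(N,l)$ is $2\kappa$-good. If $i>N_1$, we add the inequalities for $(i,N)$ and $(N,l)$. The resulting errors are
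\[
(g_i-g_N)^T(x_l-x_N)\qquad\text{and}\qquad(g_l-g_N)^T(x_N-x_i).
\]
By (b), both tend to zero uniformly as $\e_0\to0$, whereas $\Sigma_{il}\ge r^2$. The claim follows.

Now define $f_0=0$ and $f_{k+1}=f_k-\vartheta_kd_k$. Here $\vartheta_k=\vartheta_-$ if $t_k=d_k/h_k<1$, and $\vartheta_k=\vartheta_+$ otherwise. For $i<l$, goodness shows that both
\[
f_l-f_i-g_i^T(x_l-x_i)\qquad\text{and}\qquad f_i-f_l-g_l^T(x_i-x_l)
\]
are at least $\kappa\Sigma_{il}$, and hence at least a fixed positive multiple of $|g_l-g_i|^{1/\beta}$. Lemma \ref{interpolate} supplies the function $f$. Since $\vartheta_k>\mu$ and $g_{k+1}^Ts_k\ge0$, the Armijo and Wolfe conditions hold strictly. So $(x_k)$ is a BFGS sequence for $f$, and $\nabla f$ is nonzero at its limit.

It remains to show that the standard line search returns $t_k$, which is a power of $2$. Consider the convex function $\ell(\tau)=f(x_k+\tau s_k)$. If $t_k<1$, then for $\tau\ge2$ we have
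\[
\ell(\tau)\ge\ell(1)=f_k-\vartheta_-d_k>f_k-\mu\tau d_k .
\]
Every trial before $t_k$ thus violates the Armijo condition, and the search halves until it reaches $t_k$. If $t_k>1$, then for $0<\tau\le1/2$ the Armijo condition holds by convexity, while
\[
\ell'(\tau)\le2\big(\ell(1)-\ell(\tfrac12)\big)\le-(2\vartheta_+-1)d_k<-\nu d_k .
\]
So the search doubles until it reaches $t_k$. If $t_k=1$, it accepts the first trial. Finally, a linear change of variables makes $H_0=I$ without affecting any of these properties.
\end{proof}

By Corollary \ref{critical}, no single dimension could serve for all the exponents in Theorem \ref{failure}. We have made no attempt to economize on dimension, and we do not claim that the failure survives perturbation of the initial point. The exact values of the exponents $\alpha_n$ remain open.

\begin{thebibliography}{99}
\bibitem{azagra} D.~Azagra, E.~Le Gruyer, and C.~Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. {\em J. Funct. Anal.}, 274:3003--3032, 2018.

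\bibitem{byrd-nocedal} R.H.~Byrd and J.~Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. {\em SIAM J. Numer. Anal.}, 26:727--739, 1989.

\bibitem{dai} Y.-H.~Dai. A perfect example for the BFGS method. {\em Math. Program.}, 138:501--530, 2013.

\bibitem{ding} L.~Ding, Q.~Jin, J.~Yang, and B.~Zhou. On the complexity of BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009, 2026.

\bibitem{guo-lewis} J.~Guo and A.S.~Lewis. BFGS convergence to nonsmooth minimizers of convex functions. arXiv:1703.06690, 2017. Published as: Nonsmooth variants of Powell's BFGS convergence theorem. {\em SIAM J. Optim.}, 28:1301--1311, 2018.

\bibitem{lewis-overton} A.S.~Lewis and M.L.~Overton. Nonsmooth optimization via quasi-Newton methods. {\em Math. Program.}, 141:135--163, 2013.

\bibitem{mascarenhas} W.F.~Mascarenhas. The BFGS method with exact line searches fails for non-convex objective functions. {\em Math. Program.}, 99:49--61, 2004.

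\bibitem{powell71} M.J.D.~Powell. On the convergence of the variable metric algorithm. {\em J. Inst. Math. Appl.}, 7:21--36, 1971.

\bibitem{powell76} M.J.D.~Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In {\em Nonlinear Programming}, SIAM--AMS Proceedings IX, pages 53--72, 1976.

\bibitem{xie} Y.~Xie. BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599, 2026.
\end{thebibliography}

\end{document}
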